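\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Storage-Rate Trade-off in Linear XSTPIR with Independent Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how storage trades against download in $X$-secure $T$-private information retrieval (XSTPIR) with $N$ servers and a finite number $K$ of messages. We treat linear schemes with vanishing failure probability in which the contents of any $X$ servers are mutually independent, as in Reed-Solomon secret sharing. The messages may be coded jointly. For $X\geq T-1$, we determine the best rate in this class at every storage level, up to an additive $O((1+\log T)/N)$, and hence exactly in the limit of many servers. With unlimited storage, the best rate is $\max\{\frac{N-X}{NK},1-\frac{X+T}{N}\}$ up to the same error. Thus, in this class, the gain that colluding PIR draws from a finite number of messages essentially disappears, and the Jia-Sun-Jafar upper bound is too large by a factor that can approach $e/(e-1)$. In an explicit range of parameters with $N>X+T$, downloading everything is exactly optimal in the class. Our scheme works for every $X$, and needs less storage than cross subspace alignment at the same rate. For $T=1$, we also obtain optimal linear storage-rate pairs for regular asymmetric communication patterns, with no independence assumption.
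\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user download one of $K$ messages from $N$ servers while hiding which one it is. For replicated storage, the capacity was found in \cite{c_pir}, and in \cite{colluding} when any $T$ servers may collude. If the stored data must also be hidden from any $X$ communicating servers, the problem is called XSTPIR. For $T\leq N-X$, Jia, Sun and Jafar \cite{csa} proved that its capacity is at most
\begin{align}\label{jsj}
\frac{N-X}{N}\bigg(1+\frac{T}{N-X}+\cdots+\Big(\frac{T}{N-X}\Big)^{K-1}\bigg)^{-1},
\end{align}
and suspected that this bound might be tight in general. Their cross subspace alignment scheme achieves $1-\frac{X+T}{N}$, which is the limit of \eqref{jsj} as $K\to\infty$. It was extended in \cite{mds_csa} to servers that store a fraction $1/K_c$ of the data size, with rate $1-\frac{X+T+K_c-1}{N}$. Asymmetric communication patterns were introduced in \cite{asymmetric}.

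The cost of storage has mostly been studied without security. Bounds for arbitrary storage codes were given in \cite{chao_storage,guo}. The capacity for separate MDS coding was found in \cite{mds}, and coding the messages jointly can beat it \cite{joint,joint2}. With both coding and collusion, the finite-$K$ problem is delicate \cite{settling,squeeze}, and the general linear capacity results in \cite{holzbaur,sunzhang} assume a full support-rank condition on the queries. Nomeir and Ulukus \cite{source} raised the storage-rate question for secure storage and finite $K$. They gave linear outer bounds for asymmetric patterns without collusion (A-XPIR), and a four-server scheme that keeps the optimal rate with reduced storage.

In this paper, we answer that question, up to a logarithmic gap, when any $X$ servers communicate, any $T$ servers collude, and $X\geq T-1$. Our converse is for linear schemes in which any $X$ servers hold mutually independent shares. It places no rank condition on the queries, and allows joint coding and answers of variable length. The optimal rate is given by the root of an explicit quadratic. Two known extremes, downloading everything and cross subspace alignment, turn out to be all that is needed when storage is unlimited, up to the same gap. Between these extremes, a new scheme is required.

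Section \ref{sec_formulation} gives the model. Section \ref{sec_main} states and proves the results, including the consequence for A-XPIR. Section \ref{sec_example} works through the scheme in a small case and evaluates the bounds in a large one.

\section{Problem Formulation}\label{sec_formulation}
There are $K\geq2$ independent messages $W_1,\ldots,W_K$, each uniform on $\F_q^L$, and an independent uniform noise vector $Z$. We write $W=W_{[K]}$. The scheme chooses $q$ and $L$. Throughout, $X\geq0$, $1\leq T\leq N-X$, and
\begin{align}
g=N-X,\qquad t=T-1.
\end{align}
In a \emph{linear} scheme, server $n$ stores linear forms in $(W,Z)$. We identify a collection of forms with the subspace that it spans. In $q$-ary units, we then have
\begin{align}
H(U)=\dim U,\qquad H(U|V)=\dim(U+V)-\dim V=\dim U-\dim(U\cap V).
\end{align}
Let $S_n$ be the storage of server $n$. For a set of servers $\cB$, let $S_{\cB}=\sum_{n\in\cB}S_n$. We require \emph{security with independent shares},
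\begin{align}\label{security}
H(S_{\cB}|W)=\sum_{n\in\cB}H(S_n),\qquad |\cB|\leq X.
\end{align}
That is, $W$ and the contents of any $X$ servers are mutually independent.

To retrieve $W_k$, the user draws a tuple of subspaces $A_n^{[k]}\subseteq S_n$, $n\in[N]$, independently of $(W,Z)$. Server $n$ is told $A_n^{[k]}$ and returns the values of a fixed basis of it. Privacy is perfect: for every set $\mathcal{T}$ of at most $T$ servers,
\begin{align}\label{privacy}
\text{the law of }\big(A_n^{[k]}\big)_{n\in\mathcal{T}}\text{ does not depend on }k.
\end{align}
The scheme has failure probability at most $\epsilon$ if
\begin{align}\label{decode}
\mathbb{P}\big(W_k\subseteq A_1^{[k]}+\cdots+A_N^{[k]}\big)\geq1-\epsilon,\qquad k\in[K].
\end{align}
Entropies are always evaluated for fixed queries, and averages over the queries are written explicitly. As in \cite{source}, the average storage and download costs are
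\begin{align}
\alpha=\frac{1}{NKL}\sum_{n=1}^N H(S_n),\qquad \beta=\frac{1}{NL}\sum_{n=1}^N\E H\big(A_n^{[k]}\big),
\end{align}
and the rate is $\frac{1}{N\beta}$. A pair $(\alpha,\beta)$ is \emph{achievable} if, for every $\epsilon>0$, some linear scheme with at most these costs satisfies \eqref{security}--\eqref{decode}. Let $C(\alpha)$ be the supremum of the achievable rates at storage $\alpha$. We write $C(\infty)$ when storage is unconstrained.

\begin{remark}
Condition \eqref{security} is stronger than $X$-security when $X\geq2$. It holds for the Reed-Solomon storage of \cite{csa,mds_csa}. It is also forced in the model of \cite{mds_csa}, where each server stores $KL/K_c$ symbols and any $X+K_c$ servers recover $W$. Indeed, given any $X$ shares, any $K_c$ further shares must then have full entropy $KL$.
\end{remark}

\begin{remark}\label{trivial}
Given the contents of any $X$ servers, the other $g$ servers must hold all $KL$ message symbols. Hence $\alpha\geq1/g$. Storing each message by ramp secret sharing and downloading everything achieves $(\alpha,\beta)=(1/g,K/g)$, as in \cite[Theorem 2]{csa}.
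\end{remark}

\section{Main Results}\label{sec_main}
For $\alpha\in[1/g,\infty]$ and $0\leq\tau<g$, put $c=\frac{1}{K\alpha}\in[0,g/K]$ and
\begin{align}\label{quadratic}
f_\tau(\lambda)=\lambda^2-\big(g-\tau-(K-1)c\big)\lambda-\tau c.
\end{align}
Let $\Lambda(\alpha,\tau)$ be the maximum of $g/K$ and the largest root of $f_\tau$. Also, let
\begin{align}
\gamma_t=2\sum_{j=1}^t\frac1j,\qquad\text{so that }\gamma_0=0\text{ and }\gamma_t\leq2+2\ln T.
\end{align}

\begin{theorem}\label{main}
Let $X\geq T-1$. For linear schemes with independent shares, and every $\alpha\in[1/g,\infty]$,
\begin{align}\label{main_bounds}
\Lambda(\alpha,t)-1\ \leq\ N\,C(\alpha)\ \leq\ \Lambda(\alpha,t)+\gamma_t.
\end{align}
In particular, this holds with $\Lambda(\infty,t)=\max\{g/K,\,g-t\}$. If, in addition, $K(g-t+\gamma_t)\leq g$, then downloading everything is optimal in this class:
\begin{align}\label{exact}
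C(\alpha)=\frac{N-X}{NK}\qquad\text{for all }\alpha\geq1/g.
\end{align}
\end{theorem}

\begin{remark}
Some lower bound on $X$ is necessary. For $X=0$, the linear scheme of \cite{colluding} achieves \eqref{jsj}.
\end{remark}

Theorem \ref{main} follows from the scheme and the converse below.

\begin{theorem}\label{scheme}
For every $X\geq0$ and every integer $\lambda$ with $g/K\leq\lambda\leq g-T$, the following pair is achievable:
\begin{align}\label{points}
(\alpha,\beta)=\left(\frac{(K-1)\lambda-t}{K\lambda\,(g-t-\lambda)},\ \frac1\lambda\right).
\end{align}
\end{theorem}

\begin{remark}
At the same download, the scheme of \cite{mds_csa} has $\alpha=\frac{1}{g-t-\lambda}$. Theorem \ref{scheme} multiplies this by $1-\frac{\lambda+t}{K\lambda}$. We use the Cauchy-Vandermonde structure of \cite{csa,mds_csa}, joint storage as in \cite{joint}, and the idea from \cite{settling,squeeze} of showing each server only the row space of its query. The new point is that $T$ random row spaces can be interpolated with lower degree than $T$ random matrices.
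\end{remark}

\begin{Proof}
Set
\begin{align}
d=g-t-\lambda,\qquad m=(K-1)\lambda-t,\qquad e=g-\lambda,\qquad L=\lambda d.
\end{align}
Then $1\leq d\leq m$, and
\begin{align}\label{count}
(K-1)\lambda d+t(m-d)+m=m(e+1).
\end{align}
Let $q$ be large. The constants in $O(1/q)$ below do not depend on $q$. Choose distinct field elements $z_n$, $n\in[N]$, and $b_{k,i}$, $k\in[K]$, $i\in[\lambda]$.

\emph{Storage.} Split $W_k$ into blocks $W_{k,i}\in\F_q^d$, $i\in[\lambda]$. Server $n$ stores $s(z_n)\in\F_q^m$, where
\begin{align}
s(z)=\sum_{k=1}^K\sum_{i=1}^\lambda\frac{V_{k,i}W_{k,i}}{z-b_{k,i}}+Z(z).
\end{align}
Here $Z(z)$ is a uniform vector of $m$ polynomials of degree less than $X$, and the $V_{k,i}$ are public $m\times d$ matrices chosen below. Any $X$ values of $Z(z)$ are independent and uniform, so \eqref{security} holds. The storage cost is at most $m/(KL)$, as claimed.

\emph{Queries.} Let $\mathcal{P}$ be the space of row vectors of $m$ polynomials of degree at most $e$. For the desired index $\theta$, let
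\begin{align}
\mathcal{P}_\theta=\{x\in\mathcal{P}:\ x(b_{k,i})V_{k,i}=0\text{ for all }k\neq\theta,\ i\in[\lambda]\}.
\end{align}
The user draws a $d\times m$ matrix $Q(z)$ whose rows are independent and uniform in $\mathcal{P}_\theta$. Server $n$ is told only the row space of $Q(z_n)$. From its answer, of at most $d$ symbols, the user computes $Q(z_n)s(z_n)$. Thus $\beta\leq d/L=1/\lambda$.

\emph{Choice of the matrices.} Consider $r\leq m(e+1)$ functionals $x\mapsto x(y_j)v_j$ on $\mathcal{P}$, in which no point $y_j$ occurs more than $m$ times. If the vectors $v_j$ are independent and uniform, these functionals are linearly independent with probability at least $1-r/q$. To see this, list equal points consecutively, and let the $v_j$ run cyclically through the unit vectors. Each coordinate of $x$ is then evaluated at no more than $e+1$ distinct points, so the functionals are independent. Hence some $r\times r$ minor is a nonzero polynomial of degree $r$ in the $v_j$, and the Schwartz-Zippel lemma \cite{schwartz} applies.

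Draw the $V_{k,i}$ uniformly. By \eqref{count}, the following statements hold with probability $1-O(1/q)$.
\begin{enumerate}
\item[(a)] For all $\theta$ and $i$, the map $x\mapsto x(b_{\theta,i})V_{\theta,i}$ takes $\mathcal{P}_\theta$ onto $\F_q^d$. This needs $(K-1)\lambda d+d$ independent functionals.
\item[(b)] Fix $\theta$ and a set $\mathcal{T}$ of $T$ servers, and draw independent uniform $d$-dimensional subspaces $U_n\subseteq\F_q^m$, $n\in\mathcal{T}$. Then $\mathcal{P}_\theta(U)=\{x\in\mathcal{P}_\theta:x(z_n)\in U_n\text{ for all }n\in\mathcal{T}\}$ evaluates onto $U_n$ at $z_n$, for each $n\in\mathcal{T}$. For a given $n$, this needs the $(K-1)\lambda d$ functionals that define $\mathcal{P}_\theta$, then $m-d$ functionals at each of the other $t$ servers, and $m$ functionals at $z_n$.
\end{enumerate}
By averaging, we can fix the $V_{k,i}$ so that (a) holds and, for every $\theta$ and $\mathcal{T}$, (b) holds for all but a fraction $O(1/q)$ of the tuples $U$.

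\emph{Decoding.} The poles of the undesired messages cancel, so
\begin{align}
Q(z)s(z)=\sum_{i=1}^\lambda\frac{Q(b_{\theta,i})V_{\theta,i}W_{\theta,i}}{z-b_{\theta,i}}+P(z),\qquad \deg P<X+e=N-\lambda.
\end{align}
Clearing denominators gives a vector polynomial of degree less than $N$, which the $N$ answers determine. The user therefore learns all the residues. By (a), each $Q(b_{\theta,i})V_{\theta,i}$ is a uniform $d\times d$ matrix. Hence $W_\theta$ is decoded with probability $1-O(1/q)$.

\emph{Approximate privacy.} Take a tuple $U$ that satisfies (b). The codimension of $\mathcal{P}_\theta(U)$ in $\mathcal{P}_\theta$ is at most $T(m-d)$. So all rows of $Q$ lie in $\mathcal{P}_\theta(U)$ with probability at least $q^{-Td(m-d)}$. Given this event, the rows of $Q(z_n)$ are independent and uniform in $U_n$, and span it with probability $1-O(1/q)$. There are at least $q^{Td(m-d)}$ tuples $U$. Thus the servers in $\mathcal{T}$ see $U$ with at least $1-O(1/q)$ times its uniform probability. It follows that, for every $\theta$, their view is within $O(1/q)$ of uniform in total variation.

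\emph{Perfect privacy.} We remove the remaining leakage by a small perturbation, in the spirit of \cite{agm}. Let $\nu_\theta$ be the law of the tuple of $N$ row spaces. Let $E_n$ be the operator on signed measures that replaces coordinate $n$ by the zero subspace. Define
\begin{align}
\eta_\theta=\sum_{|\mathcal{J}|\leq T}\ \prod_{n\in\mathcal{J}}(1-E_n)\prod_{n\notin\mathcal{J}}E_n\ (\nu_\theta-\nu_1).
\end{align}
The same sum over all $\mathcal{J}\subseteq[N]$ equals $\nu_\theta-\nu_1$. The term for $\mathcal{J}$ has zero marginal on $\mathcal{T}$ unless $\mathcal{J}\subseteq\mathcal{T}$. Hence $\eta_\theta$ and $\nu_\theta-\nu_1$ have the same marginals on all sets of $T$ servers. Each retained term is a signed sum of marginals of $\nu_\theta-\nu_1$ on at most $T$ servers, so $\|\eta_\theta\|_1=O(1/q)$.

The measure $\nu_\theta-\eta_\theta+\sum_k|\eta_k|$ dominates $\nu_\theta$, has total mass $1+O(1/q)$, and has $T$-server marginals that do not depend on $\theta$. Draw the queries from its normalization. Then \eqref{privacy} holds exactly, every answer still has at most $d$ symbols, and the failure probability is $O(1/q)$. Letting $q\to\infty$ completes the proof of Theorem \ref{scheme}.
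\end{Proof}

\begin{theorem}\label{converse}
Let $X\geq t$ and $\tau=\max\{t-\gamma_t,0\}$. Every linear scheme with independent shares, costs at most $(\alpha,\beta)$, and failure probability at most $\epsilon$ satisfies
\begin{align}\label{conv}
1-\epsilon\leq
\begin{cases}
\beta g/K, & K(g-\tau)\leq g,\\[1mm]
\beta\,\dfrac{(g-\tau)K\alpha+\tau\beta}{K\alpha+(K-1)\beta}, & K(g-\tau)>g.
\end{cases}
\end{align}
Consequently, $NC(\alpha)\leq\Lambda(\alpha,\tau)$.
\end{theorem}

\begin{remark}
We fix the queries of $t$ servers, and sort the storage of every other server into layers according to how often each layer is downloaded. These layers form the principal partition, or Harder-Narasimhan filtration, of a supermodular function \cite{fujishige}. A layer that is always downloaded must be shared among all $K$ messages. A layer that is rarely downloaded brings fresh noise into the answers of the fixed servers. The proof balances these two losses.
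\end{remark}

\begin{Proof}
If $t<\gamma_t$, we replace $T$ by $1$, which is allowed since a $T$-private scheme is $1$-private. So we may assume $\tau=t-\gamma_t\geq0$.

Relabel the servers by an independent uniform permutation, and let $\E$ average over it and over the queries. We drop the superscript $[k]$. Let
\begin{align}
d=\E H(A_n)\leq\beta L,\qquad m=\E H(S_n)\leq\alpha KL,\qquad \cO=\{t+1,\ldots,N\},\qquad Y=A_1+\cdots+A_t.
\end{align}
Let $\mathcal{F}$ consist of the permutation and the subspaces $A_1,\ldots,A_t$. By \eqref{privacy}, the law of $(\mathcal{F},A_n)$ does not depend on $k$, for each $n\in\cO$.

\emph{Step 1: the layers.} For $n\in\cO$ and a subspace $U\subseteq S_n$, define
\begin{align}
p_n(U)=\E\big[\dim(A_n\cap U)\,\big|\,\mathcal{F}\big].
\end{align}
This function does not depend on $k$. It satisfies $0\leq p_n(U)\leq\dim U$ and
\begin{align}\label{super}
p_n(U)+p_n(U')\leq p_n(U+U')+p_n(U\cap U').
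\end{align}
For $\rho>0$, the maximizers of $p_n(U)-\rho\dim U$ are therefore closed under sums. Let $\Sigma_n^\rho$ be the largest one. It is determined by $\mathcal{F}$, and it is zero for $\rho>1$. For every $U\subseteq S_n$, \eqref{super} and the optimality of $\Sigma_n^\rho$ give
\begin{align}\label{key}
p_n(U+\Sigma_n^\rho)-p_n(U)\geq p_n(\Sigma_n^\rho)-p_n(U\cap\Sigma_n^\rho)\geq\rho\,H(\Sigma_n^\rho|U).
\end{align}
Taking $U=\Sigma_n^{\rho'}$ with $\rho'<\rho$ shows that $\Sigma_n^\rho\subseteq\Sigma_n^{\rho'}$. Put
\begin{align}
\Sigma^\rho=\sum_{n\in\cO}\Sigma_n^\rho,\qquad M(\rho)=\E\dim\Sigma_n^\rho,\qquad \Pi(\rho)=\E\max_{U\subseteq S_n}\big(p_n(U)-\rho\dim U\big).
\end{align}
By the relabeling, $M$ and $\Pi$ do not depend on $n$. The maximum is convex and piecewise linear in $\rho\geq0$, with left derivative $-\dim\Sigma_n^\rho$. Also, $\Pi(0)=d$ and $\Pi(1)=0$. Hence there is a measure $\mu$ on $[0,1]$ such that
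\begin{align}\label{measure}
M(\rho)=\mu([\rho,1]),\qquad \Pi(\rho)=\int(u-\rho)^+d\mu(u),\qquad \int u\,d\mu(u)=d.
\end{align}
After adding an atom at $0$, we may assume that $\mu$ has total mass $m$. For $s>0$, we also have
\begin{align}\label{remaining}
\E H(A_n|\Sigma_n^s)=d-\Pi(s)-sM(s)=\int_0^s\big(M(\rho)-M(s)\big)d\rho.
\end{align}

\emph{Step 2: decoding.} Fix $k$ and $s>0$. Let $V=Y+W_k$ and $\phi(\rho)=\E H(\Sigma^\rho|V)$. We claim that
\begin{align}\label{interference}
\E H(A_{\cO}|V+\Sigma^s)\geq\int_0^s\big(\phi(\rho)-\phi(s)\big)d\rho.
\end{align}
Take $s=\rho_0>\rho_1>\cdots>\rho_r>0$. Starting from $V+\Sigma^s$, add the spaces $\Sigma_n^{\rho_1}$ one server at a time, then the spaces $\Sigma_n^{\rho_2}$, and so on. Every space in this chain is determined by $\mathcal{F}$. Consider one step, from $V'$ to $V'+\Sigma_n^{\rho_i}$, and let $U=V'\cap S_n$. The conditional entropy of $A_{\cO}$ drops by
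\begin{align}
I(A_{\cO};\Sigma_n^{\rho_i}|V')\geq I(A_n;\Sigma_n^{\rho_i}|V')=\dim\big(A_n\cap(U+\Sigma_n^{\rho_i})\big)-\dim(A_n\cap U),
\end{align}
where we used $(V'+\Sigma_n^{\rho_i})\cap S_n=U+\Sigma_n^{\rho_i}$. By \eqref{key}, the expectation of this drop given $\mathcal{F}$ is at least $\rho_iH(\Sigma_n^{\rho_i}|U)=\rho_iH(\Sigma_n^{\rho_i}|V')$. Adding all the steps, the left side of \eqref{interference} is at least $\sum_i\rho_i(\phi(\rho_i)-\phi(\rho_{i-1}))$. Since $\phi$ is monotone and bounded, summation by parts and refinement of the partition give \eqref{interference}.

For $\mathcal{K}\subseteq[K]$, define
\begin{align}
J_{\mathcal{K}}(\rho)=(N-t)M(\rho)-\E H(\Sigma^\rho|Y,W_{\mathcal{K}}),\qquad I_{\mathcal{K}}(\rho)=\E I(W_{\mathcal{K}};\Sigma^\rho,Y).
\end{align}
These depend on the queries only through $\mathcal{F}$, so they are the same for every desired index. With $L'=(1-\epsilon)L$, we get
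\begin{align}
L'&\leq\E I(W_k;A_{\cO},\Sigma^s,Y)\label{c1}\\
&\leq I_{\{k\}}(s)+\sum_{n\in\cO}\E H(A_n|\Sigma_n^s)-\E H(A_{\cO}|V+\Sigma^s)\\
&\leq I_{\{k\}}(s)+\int_0^s\big(J_{\{k\}}(\rho)-J_{\{k\}}(s)\big)d\rho,\label{c2}
\end{align}
where \eqref{c1} is due to \eqref{decode}, and \eqref{c2} is due to \eqref{remaining} and \eqref{interference}.

Since $t\leq X$, $Y$ is independent of $W$. Therefore $J_{\mathcal{K}}=J_\emptyset+I_{\mathcal{K}}$. The messages are independent, so $I_{[K]}\geq\sum_kI_{\{k\}}$. Writing $\bar I$ and $\bar J$ for the averages of $I_{\{k\}}$ and $J_{\{k\}}$ over $k$, we obtain
\begin{align}
\bar J+(K-1)\bar I\leq J_{[K]}.
\end{align}
Let $F(s)=\int_0^s\bar J(\rho)d\rho$. Averaging \eqref{c2} over $k$ and eliminating $\bar I$ gives, for almost every $s>0$,
\begin{align}
\frac{d}{ds}\,\frac{F(s)-L'}{1+(K-1)s}\leq w(s)J_{[K]}(s),\qquad w(s)=\frac{1}{(1+(K-1)s)^2}.
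\end{align}
Both $\bar J$ and $J_{[K]}$ vanish for $s>1$. Integrating over $(0,\infty)$ yields
\begin{align}\label{step2}
L'\leq\int_0^1w(\rho)J_{[K]}(\rho)\,d\rho.
\end{align}

\emph{Step 3: security.} For $0\leq x\leq X$ and $0\leq j\leq t$, define
\begin{align}
\Delta(x,j)=jd-\E H(A_{\mathcal{J}}|S_{\cB},W),
\end{align}
where $\mathcal{J}$ and $\cB$ are disjoint, $|\mathcal{J}|=j$, and $|\cB|=X-x$. By the relabeling and \eqref{privacy}, this depends only on $x$ and $j$.

Take $\cB\subseteq\cO$ with $|\cB|=X-x$, and let $\Sigma_{\cB}^\rho=\sum_{n\in\cB}\Sigma_n^\rho$. By \eqref{security},
\begin{align}
\E H(\Sigma^\rho|Y,W)\geq\E H(\Sigma_{\cB}^\rho|W)-\E I(S_{\cB};Y|W)\geq(X-x)M(\rho)-\Delta(x,t).
\end{align}
Therefore,
\begin{align}\label{Jbound}
J_{[K]}(\rho)\leq(g-t+x)M(\rho)+\Delta(x,t),\qquad 0\leq x\leq X.
\end{align}

Next, we bound $\Delta$. Let $j<t$, take $n\in\cO\setminus\cB$, and put $U=S_n\cap(A_{[j]}+S_{\cB}+W)$. This space is determined by $\mathcal{F}$. Hence, for every $y\geq0$,
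\begin{align}\label{increment}
\Delta(x,j+1)-\Delta(x,j)=\E\dim(A_n\cap U)=\E\,p_n(U)\leq\Pi(y)+y\,\E\dim U.
\end{align}
If $x\geq1$, then \eqref{security} gives $H(S_n|S_{\cB},W)=H(S_n)$, and so
\begin{align}
\E\dim U=\E I(S_n;A_{[j]}|S_{\cB},W)=\Delta(x-1,j)-\Delta(x,j).
\end{align}
For $0\leq x\leq j+1$, choose $y=\frac{x}{j+1}$ in \eqref{increment}. We obtain
\begin{align}\label{recursion}
\Delta(x,j+1)\leq(1-y)\Delta(x,j)+y\,\Delta(x-1,j)+\Pi(y),
\end{align}
where the middle term is absent when $x=0$.

Let $\xi_j$ be the number of successes in the first $j$ of a sequence of independent trials with success probability $\rho$. Given $\xi_{j+1}=x$, we have $\xi_j=x-1$ with probability $\frac{x}{j+1}$, and $\xi_j=x$ otherwise. Since $\Delta(0,0)=0$, \eqref{recursion} and induction give
\begin{align}
\E\Delta(\xi_t,t)\leq\sum_{j=1}^t\E\,\Pi(\xi_j/j).
\end{align}
As $\xi_t\leq t\leq X$, we may average \eqref{Jbound} over $x=\xi_t$. Thus,
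\begin{align}\label{step3}
J_{[K]}(\rho)\leq(g-t+t\rho)M(\rho)+\sum_{j=1}^t\E\,\Pi(\xi_j/j).
\end{align}

\emph{Step 4: combining the bounds.} Define
\begin{align}
\delta_j(u,\rho)=\E(u-\xi_j/j)^+-(u-\rho)^+=\E(\xi_j/j-u)^+-(\rho-u)^+,
\end{align}
which is nonnegative by Jensen's inequality. We insert \eqref{step3} and \eqref{measure} into \eqref{step2}, and use $\int_0^uw(\rho)d\rho=\frac{u}{1+(K-1)u}$. This gives
\begin{align}\label{almost}
L'\leq\int\bigg(\frac{u(g-t+tu)}{1+(K-1)u}+\sum_{j=1}^t\int_0^1w(\rho)\delta_j(u,\rho)\,d\rho\bigg)d\mu(u).
\end{align}
The terms $\delta_j$ vanish for $u\in\{0,1\}$, so let $0<u<1$. The function $\psi(y)=(1-u/y)^+$ increases from $0$ to $1-u$ on $(0,1]$. Since $\int_0^1\binom{j}{i}\rho^{i-1}(1-\rho)^{j-i}d\rho=1/i$ for $1\leq i\leq j$,
\begin{align}
\int_0^1\frac{\delta_j(u,\rho)}{\rho}\,d\rho=\frac1j\sum_{i=1}^j\psi(i/j)-\int_0^1\psi(y)\,dy\leq\frac{1-u}{j}.
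\end{align}
The symmetry $\delta_j(u,\rho)=\delta_j(1-u,1-\rho)$ then gives $\int_0^1\frac{\delta_j(u,\rho)}{1-\rho}d\rho\leq\frac uj$. Considering $\rho\leq u$ and $\rho\geq u$ separately, we see that
\begin{align}
w(\rho)\leq\frac{1}{1+(K-1)\rho}\leq\frac{1}{1+(K-1)u}\Big(\frac u\rho+\frac{1-u}{1-\rho}\Big).
\end{align}
So the sum over $j$ in \eqref{almost} is at most $\frac{\gamma_t\,u(1-u)}{1+(K-1)u}$. With $\tau=t-\gamma_t$, we arrive at $L'\leq\int\ell(u)\,d\mu(u)$, where
\begin{align}
\ell(u)=\frac{u(g-\tau+\tau u)}{1+(K-1)u}=\frac{\tau u}{K-1}+\Big(g-\frac{K\tau}{K-1}\Big)\frac{u}{1+(K-1)u}.
\end{align}

If $K(g-\tau)\leq g$, then $\ell$ is convex. Hence $\ell(u)\leq u\ell(1)=ug/K$ on $[0,1]$, and $L'\leq dg/K$.

Otherwise, $\ell$ is concave and increasing on $[0,\infty)$. Jensen's inequality gives $L'\leq m\,\ell(d/m)$. The right side is concave and nondecreasing in $(d,m)$, so we may replace $(d,m)$ by $(\beta L,\alpha KL)$. This proves \eqref{conv}. As $\epsilon\to0$, the second case of \eqref{conv} becomes $f_\tau(1/\beta)\leq0$, completing the proof of Theorem \ref{converse}.
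\end{Proof}

\begin{Proof}[Proof of Theorem \ref{main}]
Write $\Lambda=\Lambda(\alpha,t)$. Since $f_\tau$ is strictly convex and $f_\tau(0)\leq0$, a positive number $\lambda$ has $f_\tau(\lambda)<0$ exactly when it is below the largest root.

For the lower bound, Remark \ref{trivial} suffices if $\Lambda-1\leq g/K$. Otherwise, let $\lambda=\lceil\Lambda\rceil-1$, so that $g/K<\lambda<\Lambda$. Then
\begin{align}
0>f_t(g/K)&=\Big(\frac gK-c\Big)\Big(t-\frac{(K-1)g}{K}\Big),\\
0>f_t(\lambda)&=c\big((K-1)\lambda-t\big)-\lambda(g-t-\lambda).
\end{align}
The first line gives $t<(K-1)g/K<(K-1)\lambda$. The second then gives $\lambda<g-t$, and shows that the storage in \eqref{points} is less than $\alpha$. By Theorem \ref{scheme}, $NC(\alpha)\geq\lambda\geq\Lambda-1$.

For the upper bound, take $\tau$ as in Theorem \ref{converse}, so that $0\leq t-\tau\leq\gamma_t$. From $f_t(\Lambda)\geq0$, we have $\Lambda-g+t+(K-1)c\geq tc/\Lambda$. Hence,
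\begin{align}
f_\tau(\Lambda+t-\tau)=(\Lambda+t-\tau)\big(\Lambda-g+t+(K-1)c\big)-\tau c\geq(t-\tau)c\geq0.
\end{align}
Thus $\Lambda(\alpha,\tau)\leq\Lambda+\gamma_t$, and Theorem \ref{converse} gives \eqref{main_bounds}. Finally, $K(g-t+\gamma_t)\leq g$ implies $K(g-\tau)\leq g$. So \eqref{exact} follows from \eqref{conv} and Remark \ref{trivial}.
\end{Proof}

Dividing \eqref{main_bounds} by $N$ gives the exact trade-off for many servers.

\begin{corollary}\label{limit}
Fix $K$, and let $N\to\infty$ with $T-1\leq X\leq N-T$ and $\alpha\geq1/g$. Suppose that $X/N\to x<1$, $T/N\to y$, and $N\alpha\to\sigma\in(0,\infty]$. For linear schemes with independent shares, $C(\alpha)$ converges to the maximum of $\frac{1-x}{K}$ and the largest root $r$ of
\begin{align}
r^2-\Big(1-x-y-\frac{K-1}{K\sigma}\Big)r-\frac{y}{K\sigma}=0.
\end{align}
For $\sigma=\infty$, the limit is $\max\{\frac{1-x}{K},\,1-x-y\}$.
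\end{corollary}

\begin{remark}
Take $x\geq\frac12$, $y=(1-\frac1K)(1-x)$, and $\sigma=\infty$. The bound \eqref{jsj} then exceeds this limit by the factor $\big(1-(1-\frac1K)^K\big)^{-1}$. This factor is $\frac43$ for $K=2$, and tends to $\frac{e}{e-1}$ as $K$ grows.
\end{remark}

We now return to A-XPIR \cite{source}. Here $T=1$, and \eqref{security} is replaced by $I(W;S_{\mathcal{X}})=0$ for each link $\mathcal{X}$ of a given communication matrix. Call the matrix \emph{$g$-regular} if every link leaves out at least $g$ servers, and some nonempty family of links, each leaving out exactly $g$ servers, leaves out every server equally often.

\begin{corollary}\label{axpir}
For $T=1$ and a $g$-regular communication matrix, every pair achievable by linear schemes satisfies
\begin{align}\label{hyperbola}
\frac1\beta+\frac{K-1}{K\alpha}\leq g.
\end{align}
Equality is achievable at $\beta=1/\lambda$ for every integer $\lambda$ with $g/K\leq\lambda\leq g-1$.
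\end{corollary}

\begin{Proof}
Take a link $\mathcal{X}$ in the family, and reduce all forms modulo $S_{\mathcal{X}}$. The messages remain independent and uniform. We obtain a linear scheme on the other $g$ servers, with $X=0$ and $T=1$, in which no server stores or sends more than before. Apply the second case of \eqref{conv} with $\tau=0$. Its right side is concave and nondecreasing in $(\alpha,\beta)$, so averaging over the family and letting $\epsilon\to0$ gives \eqref{hyperbola}. For achievability, use Theorem \ref{scheme} with $X=N-g$ and $t=0$.
\end{Proof}

\begin{remark}
For the example of \cite{source}, with $N=4$, $K=2$ and links $\{1,2\},\{3,4\}$, the bound reads $\frac1\beta+\frac1{2\alpha}\leq2$. The pair $(\frac34,\frac34)$ obtained there meets it with equality. The corner $(\frac12,\frac34)$ of the outer bound given there violates it.
\end{remark}

\section{Illustrative Example}\label{sec_example}
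Let $N=6$, $X=1$, $T=2$, $K=2$, and $\lambda=3$. Then $d=1$, $m=2$, $e=2$, and $L=3$. With public vectors $V_{k,i}\in\F_q^2$ and uniform noise $Z\in\F_q^2$, server $n$ stores the two symbols
\begin{align}
s(z_n)=\sum_{i=1}^3\frac{V_{1,i}W_{1,i}}{z_n-b_{1,i}}+\sum_{i=1}^3\frac{V_{2,i}W_{2,i}}{z_n-b_{2,i}}+Z.
\end{align}
To retrieve $W_1$, the user draws a pair of quadratics $Q(z)=(Q_1(z),Q_2(z))$ subject to $Q(b_{2,i})V_{2,i}=0$ for $i=1,2,3$. This leaves a three-dimensional space of choices. Server $n$ is told the ratio $Q_1(z_n):Q_2(z_n)$ and returns one symbol. The product $Q(z)s(z)$ has three poles, which carry $W_1$, and a polynomial part with three coefficients. The six answers determine all six unknowns.

Two colluding servers see two ratios. Prescribing these ratios imposes only two linear conditions on the three-dimensional space, so almost every pair of ratios is equally consistent with either message. Had the servers seen the vectors $Q(z_n)$ themselves, four conditions would have been imposed and privacy would fail. The rate is $\frac12$, and each server stores $2$ symbols. At this rate, the schemes of \cite{csa,mds_csa} store $6$.

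For a large system, take $N=1000$ and $X=T=400$. Then $g=600$ and $\gamma_t<13.2$. For linear schemes with independent shares, we obtain the following.
\begin{itemize}
\item For $K=2$, \eqref{exact} gives $C(\infty)=0.3$ exactly, whereas \eqref{jsj} is $0.36$.
\item For $K=3$, we have $0.2\leq C(\infty)\leq0.215$, whereas \eqref{jsj} is about $0.284$.
\item For $K=5$ and $\alpha=0.01$, Theorems \ref{scheme} and \ref{converse} give $0.168\leq C(\alpha)\leq0.178$. At this storage, the scheme of \cite{mds_csa} has rate $0.101$, and downloading everything has rate $0.12$.
\end{itemize}

\section{Conclusion}
For linear XSTPIR with independent shares and $X\geq T-1$, we found the storage-rate trade-off for every number of messages, up to an additive $O((1+\log T)/N)$ in rate. The result is exact in the limit of many servers, and in a finite range where downloading everything is optimal. Our converse under collusion does not cover nonlinear schemes, or storage with dependent shares such as replicated secret sharing. Those cases, the trade-off for $X<T-1$, and the logarithmic gap are not settled here.

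\end{document}
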